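# Exact augmented Lagrangians without minimizers: primal exactness for irregular constraints in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Di Pillo–Grippo type augmented Lagrangian for problems in Hilbert spaces whose constraint derivative has a non-closed image. Examples include holonomic constraints and terminal constraints for the heat equation. KKT points corresponding to optimal solutions then never minimize the augmented Lagrangian. We show that it can nevertheless recover the solution exactly for a fixed penalty parameter $c$. In this case its infimum equals the optimal value minus $1/(2c)$, and along every minimizing sequence the primal variable converges to the solution while the multiplier diverges. For a class of nonconvex problems we prove that this happens for some $c$ if and only if it happens for all sufficiently *small* $c$, and if and only if the non-Lipschitz penalty function with exponent $2/3$ is exact. No KKT point needs to exist. For minimum energy control of linear evolution equations we also find a necessary and sufficient condition for all *large* $c$ to work. It is strictly stronger, so increasing the penalty parameter can destroy exactness.

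## 1 Introduction

An exact augmented Lagrangian is a smooth function of primal and dual variables whose unconstrained minimizers, for a large penalty parameter, are the optimal KKT points of a constrained problem. Such functions were introduced by Di Pillo and Grippo [4] and refined, in particular, by Di Pillo and Lucidi [5]. Dolgopolik extended them to Hilbert spaces [7] and applied them to variational and optimal control problems [8].

For an equality constraint this theory requires the derivative of the constraint to be surjective. In control problems this means exact controllability, and it is asked in [8] whether a closed image would be enough. In many basic problems, however, the image is not closed. The augmented Lagrangian is still well defined and bounded below, so one can ask: *what does one obtain by minimizing it?*

Several related results are known. Exactness of the nonsmooth terminal penalty was proved by Gugat and Zuazua [11] under exact controllability, and in [6] for a closed image. For a general linear constraint and a convex objective, exactness of the norm penalty amounts to the existence of a Lagrange multiplier [2, 3]. Exact penalties and saddle points for well-posed nonconvex problems are studied in [9]. Quadratic terminal penalties for the heat equation are analysed in [13], in the limit of an infinite penalty parameter. To our knowledge, joint primal-dual minimization has not been examined for a non-closed image.

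We give two main results. Theorem 1 shows that all minimizing sequences converge in the primal variable, for a suitable fixed $c$, precisely when a generalized multiplier satisfies an interpolation inequality of Agmon's type. This is weaker than the existence of a KKT point. Thus the smooth augmented Lagrangian solves problems for which the norm penalty is not exact. Theorems 3 and 4 treat large $c$ in the control problem of [8]. Let $G$ be the controllability Gramian, so that the reachable targets form $\operatorname{Im}G^{1/2}$ and the targets with a multiplier form $\operatorname{Im}G$. On this scale the critical exponent is $3/4$ for small $c$ and $5/4$ for large $c$.

Section 2 contains the definitions and the general theorem, whose proof is placed in the appendix. Section 3 deals with holonomic constraints, and Section 4 with optimal control.

## 2 Preliminaries and the general theorem

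### 2.1 Exact augmented Lagrangians

Let $X$ and $H$ be real Hilbert spaces, with norms denoted by $\|\cdot\|$. Let $f\colon X\to\mathbb R$ and $F\colon X\to H$ be continuously differentiable, and let $x_*$ be a globally optimal solution of the problem

$$
\min\ f(x)\quad\text{subject to}\quad F(x)=0. \tag{$\mathcal P$}
$$

Put $f_*=f(x_*)$. The augmented Lagrangian of [7, 8] for this problem is

$$
\mathscr L(x,\lambda,c)=f(x)+\langle\lambda,F(x)\rangle+\frac c2\big(1+\|\lambda\|^2\big)\|F(x)\|^2+\eta(x,\lambda), \tag{1}
$$

where $\lambda\in H$, $c>0$, and

$$
\eta(x,\lambda)=\frac12\big\|DF(x)\big[\nabla f(x)+DF(x)^*\lambda\big]\big\|^2 .
$$

The adjoint of $DF(x)$ is always taken with respect to $X$ and $H$.

**Definition 1.** The function $\mathscr L(\cdot,c)$ is *primally exact* if $x_n\to x_*$ for every sequence $\{(x_n,\lambda_n)\}$ such that $\mathscr L(x_n,\lambda_n,c)\to\inf_{X\times H}\mathscr L(\cdot,c)$. The set of all such $c>0$ is denoted by $\mathcal C$.

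It is convenient to use the shifted function $\Delta_c=\mathscr L(\cdot,c)-f_*+1/(2c)$. One has

$$
\Delta_c(x,\lambda)=f(x)-f_*+\frac c2\|F(x)\|^2+\eta(x,\lambda)+R_c(x,\lambda), \tag{2}
$$

where $R_c=\frac1{2c}+\langle\lambda,F(x)\rangle+\frac c2\|\lambda\|^2\|F(x)\|^2$. By the Cauchy–Schwarz inequality (cf. [7, Lemma 3.2]),

$$
2cR_c\ge\max\Big\{\big(1+c\langle\lambda,F(x)\rangle\big)^2,\ \big(1-c\|\lambda\|\,\|F(x)\|\big)^2\Big\}. \tag{3}
$$

### 2.2 Primal exactness

We consider constraints that are regular only with respect to a norm stronger than that of $H$.

**(A1)** $F$ takes values in a Hilbert space $Y$ that is continuously embedded in $H$ and is not closed in $H$. The maps $f$ and $F\colon X\to Y$ are Fréchet differentiable, and their derivatives are Lipschitz continuous on bounded sets.

**(A2)** For some $\delta>0$ the set $S=\{x\mid f(x)\le f_*+\delta\}$ is bounded. For $x\in S$ the operators $DF(x)\colon X\to Y$ have uniformly bounded linear right inverses $DF(x)^+$.

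Denote $A=DF(x_*)$ and $p=\nabla f(x_*)$. By the Lagrange multiplier rule in $Y$, there is a unique $\ell\in Y^*$ such that

$$
\langle p,h\rangle+\ell(Ah)=0\qquad\forall h\in X. \tag{4}
$$

A KKT point $(x_*,\lambda_*)\in X\times H$ exists if and only if $\ell$ is continuous in the norm of $H$. We also need well-posedness and a second order growth condition.

**(A3)** If $\limsup f(x_n)\le f_*$ and $\|F(x_n)\|\to0$, then $x_n\to x_*$.

**(A4)** There exist $\alpha>0$ and $\beta\ge0$ such that for all $x$ near $x_*$

$$
f(x)+\ell(F(x))+\beta\|F(x)\|^2\ge f_*+\alpha\|x-x_*\|^2 .
$$

*Remark 1.* These assumptions hold whenever $F(x)=Ax-y$, the image of $A$ is not closed, and $f$ is strongly convex with Lipschitz gradient. Indeed, take $Y=\operatorname{Im}A$ with the quotient norm. Then (A1) and (A2) are clear, and (A4) holds on all of $X$ with $\beta=0$. A sequence from (A3) is bounded and $p\in\overline{\operatorname{Im}A^*}$. Hence $\ell(F(x_n))=-\langle p,x_n-x_*\rangle\to0$, and (A3) follows from (A4).

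For $s>0$ let $E_s$ and $P_s$ be the spectral projections of $|A|=(A^*A)^{1/2}$ corresponding to $(0,s]$ and $(s/2,s]$, respectively. Define

$$
\omega=\limsup_{s\to+0}\frac{\|E_sp\|^2}{s}\in[0,+\infty].
$$

**Theorem 1.** *Suppose that (A1)–(A4) are satisfied. Then $\inf\mathscr L(\cdot,c)\le f_*-1/(2c)$ for every $c>0$, and the following conditions are equivalent:*

*(i) $\mathcal C\ne\emptyset$;*

*(ii) $\mathcal C$ contains all sufficiently small $c>0$;*

*(iii) there exists $M$ such that $\ell(\phi)^2\le M\|\phi\|\,\|\phi\|_Y$ for all $\phi\in Y$;*

*(iv) there exists $K\ge0$ such that $f(x)+K\|F(x)\|^{2/3}\ge f_*$ for all $x\in X$;*

*(v) $\omega<+\infty$.*

*When they are satisfied, one has in addition:*

*(a) for every $c\in\mathcal C$ the infimum of $\mathscr L(\cdot,c)$ equals $f_*-1/(2c)$ and is not attained, and $\|\lambda_n\|\to\infty$ along every minimizing sequence;*

*(b) if $\omega>0$, then $\mathcal C$ is bounded;*

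*(c) there exist $\alpha_0,c_0>0$ such that for all $c\in(0,c_0]$ and $(x,\lambda)\in X\times H$*

$$
\Delta_c(x,\lambda)\ge\min\big\{\delta,\ \alpha_0\|x-x_*\|^2+\|F(x)\|^{2/3}\big\}. \tag{5}
$$

*Remark 2.* For minimum norm solutions of linear equations, the equivalence of (iii), (iv) and (v) is essentially known in regularization theory [1], where conditions of the form (v) go back to Neubauer [14]. What is new is their relation to the augmented Lagrangian. The mechanism resembles that of the Huyer–Neumaier penalty function [12], with $1/(c\|\lambda\|)$ in the role of the additional variable that tends to zero.

*Remark 3.* By (5), an $\varepsilon$-minimizer of $\mathscr L(\cdot,c)$ with $c\le c_0$ and $\varepsilon<\delta$ satisfies $\|x-x_*\|\le\sqrt{\varepsilon/\alpha_0}$ and $\|F(x)\|\le\varepsilon^{3/2}$. Since $\mathscr L$ is continuous, the Ritz method on any increasing sequence of subspaces with dense union therefore converges to $x_*$ with one fixed $c$. These statements concern global minimization. We make no claim about stationary points of $\mathscr L$.

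## 3 An application to the calculus of variations

Consider a loaded elastic string confined to a hypersurface. Let $\varphi\in C^\infty(\mathbb R^d)$ have a nowhere vanishing gradient, and let $\overline u\in W^{1,2}((0,1);\mathbb R^d)$ satisfy $\varphi(\overline u(0))=\varphi(\overline u(1))=0$. Put $X=W_0^{1,2}((0,1);\mathbb R^d)$, with the norm $\|x'\|_2$, and let $q\in X^*$ be the load. The problem is

$$
\min_{x\in X}\ \frac12\int_0^1|\overline u'+x'|^2\,dt-q(x)\quad\text{subject to}\quad F(x):=\varphi(\overline u+x)=0. \tag{6}
$$

As in [8, Sect. 3.3], multipliers are taken from $H=L^2(0,1)$. We define $\mathscr L$ directly by the general formula (1). Let $Y=W_0^{1,2}(0,1)$, $u_*=\overline u+x_*$, and $n(u)=\nabla\varphi(u)/|\nabla\varphi(u)|^2$.

**Theorem 2.** *Suppose that:*

1. *$x_*$ is the only globally optimal solution of (6);*
2. *the second variation $J(h)=\|h'\|_2^2+\ell\big(\nabla^2\varphi(u_*)[h,h]\big)$ is positive for all nonzero $h\in X$ with $\nabla\varphi(u_*)\cdot h\equiv0$.*

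*Then $\mathscr L(\cdot,c)$ is primally exact for some $c$ (equivalently, for all small $c$) if and only if there exists $M$ such that*

$$
q\big(\phi\,n(u_*)\big)^2\le M\|\phi\|_2\|\phi'\|_2\qquad\forall\phi\in Y. \tag{7}
$$

*In particular, this is so whenever $q$ is a finite measure.*

*Proof.* Superposition with a smooth function is a smooth map on $W^{1,2}(0,1)$ whose derivatives are bounded on bounded sets. This gives (A1). The objective is coercive and $\phi\mapsto\phi\,n(\overline u+x)$ is a right inverse of $DF(x)$, which gives (A2).

A sequence from (A3) is bounded, and each of its weak limit points is feasible and optimal. So it converges weakly to $x_*$, and $f(x_n)\to f_*$. Hence $\|\overline u'+x_n'\|_2\to\|u_*'\|_2$, and the convergence is strong.

At $x_*$ the function $f+\ell\circ F+\beta\|F\|^2$ has zero gradient and Hessian $J(h)+2\beta\|Ah\|^2$. Suppose that this form is coercive for no $\beta$. Then there are unit vectors $h_k$ with $J(h_k)+2k\|Ah_k\|^2\le1/k$, and a subsequence converges weakly to some $h\in\ker A$. Along it the functions $\nabla^2\varphi(u_*)[h_k,h_k]$ are bounded in $Y$ and converge uniformly, so they converge weakly in $Y$. Therefore $1+\ell(\nabla^2\varphi(u_*)[h,h])\le0$. This implies $h\ne0$ and $J(h)\le0$, a contradiction. Thus (A4) holds.

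Finally, $u_*'\cdot n(u_*)=0$ almost everywhere, so (4) with $h=\phi\,n(u_*)$ yields

$$
\ell(\phi)=q\big(\phi\,n(u_*)\big)-\int_0^1\phi\;u_*'\cdot\big(n(u_*)\big)'\,dt .
$$

The integral is $O(\|\phi\|_\infty)$, and $\|\phi\|_\infty^2\le2\|\phi\|_2\|\phi'\|_2$. Hence condition (iii) of Theorem 1 is equivalent to (7), and (7) holds for measures. ∎

*Remark 4.* If $q$ is a point load in $(0,1)$ with a nonzero normal component, then $\ell$ has an atom. In this case no multiplier exists in $H$, and yet minimization of $\mathscr L$ over $X\times H$ recovers $x_*$.

## 4 An application to optimal control

Let $\mathbb T$ be a strongly continuous semigroup on $H$ with generator $\mathcal A$, and let $\mathcal B$ be an admissible control operator defined on a Hilbert space $\mathscr U$. Complex spaces are regarded as real ones. Following [8, Sect. 4], consider the problem

$$
\min\ \frac12\int_0^T\|u(t)\|_{\mathscr U}^2\,dt\quad\text{subject to}\quad\dot x=\mathcal Ax+\mathcal Bu,\quad x(0)=x_0,\quad x(T)=x_T .
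$$

Put $X=L^2((0,T);\mathscr U)$, $Au=\int_0^T\mathbb T_{T-t}\mathcal Bu(t)\,dt$, $G=AA^*$, and $y=x_T-\mathbb T_Tx_0$. With $r=Au-y$, formula (1) becomes

$$
\mathscr L(u,\lambda,c)=\frac12\|u\|^2+\langle\lambda,r\rangle+\frac c2\big(1+\|\lambda\|^2\big)\|r\|^2+\frac12\|Au+G\lambda\|^2 .
$$

We assume throughout this section that $y\in\operatorname{Im}A$ and that $\operatorname{Im}A$ is not closed. By Remark 1, Theorem 1 applies, and $p$ is the optimal control $u_*$.

### 4.1 The set of exact penalty parameters

Let $\mu_y$ be the scalar spectral measure of $G$ associated with $y$. It is concentrated on $(0,\|G\|]$. Define

$$
d\sigma(g)=g^{-1}\,d\mu_y(g),\qquad d\nu(g)=g^{-2}\,d\mu_y(g).
$$

Then $\sigma((0,s^2])=\|E_su_*\|^2$. The measure $\nu$ is finite if and only if a Lagrange multiplier exists. In that case its mass is $\|\lambda_*\|^2$, where $\lambda_*$ is the multiplier of least norm. For $\tau>0$ put

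$$
d_\tau(g)=g^3-\tau g^2+\tau^2(1+g),\qquad
\psi_\tau(g)=\frac{\tau(1+g)-g^2}{d_\tau(g)},\qquad
\Psi(\tau)=\int\psi_\tau\,d\sigma .
$$

Since $d_\tau(g)\ge\tau^2+\frac34g^3$, the function $\Psi$ is finite and continuous.

**Theorem 3.** *For the control problem above:*

1. *$\mathcal C\ne\emptyset$ if and only if $\sigma((0,g])=O(\sqrt g)$ as $g\to+0$;*
2. *$\mathcal C=(0,+\infty)$ if and only if $\Psi(\tau)<1$ for all $\tau>0$;*
3. *$\mathcal C$ contains all sufficiently large $c$ if and only if $\Psi(\tau)<1$ for all sufficiently small $\tau>0$;*
4. *if $\Psi(\tau)\ge1$ for all sufficiently small $\tau>0$, then $\mathcal C$ is bounded.*

*Proof.* The first statement is the equivalence of (i) and (v) in Theorem 1. We prove the others in four steps.

**Step 1: reduction to quadratic problems.** Denote $\rho(u,\lambda)=\|r\|\sqrt{1+\|\lambda\|^2}$ and

$$
Q_\tau(u,\lambda)=\frac12\|u\|^2-f_*+\langle\lambda,r\rangle+\frac12\|Au+G\lambda\|^2+\frac\tau2\big(1+\|\lambda\|^2\big)+\frac1{2\tau}\|r\|^2 .
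$$

The sum of the last two terms is at least $\rho$. Therefore

$$
\Delta_c\le Q_\tau+\frac{(c\rho-1)^2}{2c},\quad\text{with equality if }\ \tau=\frac{\|r\|}{\sqrt{1+\|\lambda\|^2}}. \tag{8}
$$

Let us minimize $Q_\tau$. Components of $u$ in $\ker A$ and of $\lambda$ in $\ker A^*$ only increase $Q_\tau$, so we take them to be zero. Write the polar decomposition as $A=G^{1/2}V$, and put $w=Vu_*$ and $v=V(u-u_*)$. Then $y=G^{1/2}w$, $r=G^{1/2}v$, and

$$
2Q_\tau-\tau=\|v\|^2+2\langle w,v\rangle+2\langle\lambda,G^{1/2}v\rangle+\|G^{1/2}(w+v)+G\lambda\|^2+\tau\|\lambda\|^2+\frac1\tau\|G^{1/2}v\|^2 .
$$

By the spectral theorem one can complete the square with $G$ replaced by a number $g\in[0,\|G\|]$. The quadratic part in $(v,\lambda)$ then has the positive definite matrix

$$
\begin{pmatrix}1+g+g/\tau&\sqrt g\,(1+g)\\ \sqrt g\,(1+g)&g^2+\tau\end{pmatrix}
$$

with determinant $d_\tau(g)/\tau\ge\tau$. The remaining terms are $2w\big((1+g)v+g^{3/2}\lambda\big)+gw^2$. The minimum is attained at $v=-\tau^2(1+g)w/d_\tau(g)$ and $\lambda=\sqrt g\,\psi_\tau(g)w$, and it equals $-\tau\psi_\tau(g)w^2$. Consequently,

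$$
\min Q_\tau=\frac\tau2\big(1-\Psi(\tau)\big), \tag{9}
$$

and the minimizer $(u_\tau,\lambda_\tau)$ satisfies

$$
\lambda_\tau=\psi_\tau(G)y,\qquad r_\tau:=Au_\tau-y=-\tau^2(I+G)\,d_\tau(G)^{-1}y. \tag{10}
$$

**Step 2: sufficiency.** Let $\Psi<1$ on $(0,\tau_0]$ and $c>2f_*/\tau_0^2$. We claim that $c\in\mathcal C$.

Take a minimizing sequence $\{(u_n,\lambda_n)\}$. By Theorem 1, $\lim\Delta_c(u_n,\lambda_n)\le0$. Since $\Delta_c\ge1/(2c)$ at feasible points, $r_n\ne0$ for large $n$. By (2), $c\|r_n\|^2\le2f_*+o(1)$. Hence $\tau_n=\|r_n\|/\sqrt{1+\|\lambda_n\|^2}$ lies in $(0,\tau_0]$ for large $n$, and (8) and (9) give

$$
\Delta_c(u_n,\lambda_n)\ge\frac{\tau_n}2\big(1-\Psi(\tau_n)\big)+\frac{(c\rho_n-1)^2}{2c},\qquad\rho_n=\rho(u_n,\lambda_n).
$$

Both terms on the right are nonnegative, so both tend to zero. Thus $\rho_n\to1/c$, and $\tau_n\to0$ by the continuity of $\Psi$. It follows that $\|r_n\|^2=\tau_n\rho_n\to0$. Also $\limsup f(u_n)\le f_*$ by (2), so $u_n\to u_*$ by (A3).

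This proves the "if" parts of statements 2 and 3. If $y=0$, then $\Psi\equiv0$ and the proof is complete. From now on $y\ne0$.

**Step 3: inexact parameters.** By (10), $r_\tau\ne0$, and $c(\tau)=1/\rho(u_\tau,\lambda_\tau)$ is a continuous function of $\tau>0$. We claim that

$$
\Psi(\tau)\ge1\ \Longrightarrow\ c(\tau)\notin\mathcal C. \tag{11}
$$

Indeed, if $\Psi(\tau)\ge1$, then $\Delta_{c(\tau)}(u_\tau,\lambda_\tau)\le0$ by (8) and (9). On the other hand, for $c\in\mathcal C$ the function $\Delta_c$ is everywhere positive by Theorem 1(a). This proves (11) and statement 2.

**Step 4: the limit $\tau\to+0$.** Suppose that $\mathcal C$ is unbounded. By Theorem 1(b), $\sigma((0,g])=o(\sqrt g)$. Put $\tau=t^{3/2}$ with $t\le1$. From (10) and the lower bound for $d_\tau$ we obtain

$$
\frac2{c(\tau)}\le\tau\big(1+\|\lambda_\tau\|^2\big)+\frac{\|r_\tau\|^2}\tau
\le\tau+C\int\frac{\tau^3g+\tau g^5}{(\tau^2+g^3)^2}\,d\sigma
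\le\tau+C'\int\frac{\sqrt t}{t+g}\,d\sigma ,
$$

with $C$ and $C'$ independent of $t$. By Fubini's theorem the last integral equals

$$
\int_0^\infty\frac{\sigma((0,tz])}{\sqrt{tz}}\,\frac{\sqrt z}{(1+z)^2}\,dz,
$$

which tends to zero as $t\to+0$ by dominated convergence. Thus $c(\tau)\to+\infty$ as $\tau\to+0$.

If $\mathcal C$ contains a half-line, then (11) now shows that $\Psi(\tau)<1$ for small $\tau$. This proves statement 3. If $\Psi\ge1$ on some interval $(0,\tau_0]$, then $c((0,\tau_0])$ contains a half-line that is disjoint from $\mathcal C$. This contradicts the unboundedness of $\mathcal C$ and proves statement 4. ∎

Next we express the criterion for large $c$ in terms of the regularity of the multiplier.

**Theorem 4.** *For the control problem above:*

1. *if $\mathcal C$ contains all sufficiently large $c$, then a Lagrange multiplier exists and $\nu((0,g])=O(\sqrt g)$ as $g\to+0$;*
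2. *if $\nu((0,g])/\sqrt g\to\kappa\in[0,+\infty)$ as $g\to+0$, then $\mathcal C$ contains all sufficiently large $c$ when*

$$
\frac{\pi\kappa}6<1+\|\lambda_*\|^2,
$$

*and $\mathcal C$ is bounded when the opposite strict inequality holds.*

*Proof.* A direct computation gives

$$
\Psi(\tau)=\int(k_\tau-1)\,d\nu,\qquad k_\tau(g):=1+g\psi_\tau(g)=\frac{\tau g+\tau^2(1+g)}{d_\tau(g)}>0 .
$$

Again put $\tau=t^{3/2}$, now with $t\le1/4$.

**Part 1.** For $g\le t$ one has $d_\tau(g)\le3t^3$ and $\tau(1+g)-g^2\ge t^{3/2}/2$. Hence $g\psi_\tau(g)\ge0$ on $(0,t]$, and $g\psi_\tau(g)\ge1/(12\sqrt t)$ on $(t/2,t]$. Denote $N(t)=1+\nu((t,+\infty))<+\infty$. For small $t$, Theorem 3 gives $\Psi(\tau)<1$, and so

$$
\nu((t/2,t])\le12\sqrt t\,N(t). \tag{12}
$$

Thus $N(t/2)\le(1+12\sqrt t)N(t)$. Iterating this inequality shows that $N$ is bounded, that is, $\nu$ is finite. Summing (12) over $t=2^{-j}g$, $j\ge0$, gives $\nu((0,g])=O(\sqrt g)$.

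**Part 2.** Write $g=tz$. Uniformly in $g\in[0,\|G\|]$ one has

$$
k_\tau(g)=\frac{z+\sqrt t\,(1+g)}{\sqrt t\,\big(1+z^3-\sqrt t\,z^2+tz\big)}
=\frac{1+O(\sqrt t)}{\sqrt t}\cdot\frac{z+O(\sqrt t)}{1+z^3}.
$$

Let $\chi(z)$ be either $z/(1+z^3)$ or $1/(1+z^3)$. By dominated convergence and integration by parts, as $t\to+0$,

$$
\frac1{\sqrt t}\int\chi(g/t)\,d\nu(g)=-\int_0^\infty\chi'(z)\,\frac{\nu((0,tz])}{\sqrt t}\,dz\ \longrightarrow\ \frac\kappa2\int_0^\infty\frac{\chi(z)}{\sqrt z}\,dz .
$$

Since $\int_0^\infty\sqrt z\,(1+z^3)^{-1}dz=\pi/3$, we get $\Psi(\tau)\to\pi\kappa/6-\|\lambda_*\|^2$. It remains to apply statements 3 and 4 of Theorem 3. ∎

*Remark 5.* If $y\in\operatorname{Im}G^{3/4}$, then $\int g^{-1/2}d\sigma<+\infty$, so all small $c$ belong to $\mathcal C$. Conversely, $\mathcal C\ne\emptyset$ forces $y\in\operatorname{Im}G^\theta$ for every $\theta\in(0,3/4)$. Similarly, $y\in\operatorname{Im}G^{5/4}$ gives $\kappa=0$, so all large $c$ belong to $\mathcal C$. The latter property forces $y\in\operatorname{Im}G^\theta$ for every $\theta\in(0,5/4)$.

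### 4.2 The heat equation

Both critical cases occur for simple targets. Consider the equation $\partial_tx=\partial_\zeta^2x+u$ on $(0,\pi)$ with homogeneous Dirichlet conditions. Let $H=\mathscr U=L^2(0,\pi)$, $x_0=0$, and $x_T=y$. The Gramian has eigenfunctions $e_k=\sqrt{2/\pi}\,\sin k\zeta$ and decreasing eigenvalues

$$
g_k=\frac{1-e^{-2k^2T}}{2k^2}.
$$

Denote $y_k=\langle y,e_k\rangle$. By Theorem 3, for a reachable target $y\in W_0^{1,2}(0,\pi)$,

$$
\mathcal C\ne\emptyset\iff\sum_{k\ge n}k^2y_k^2=O(1/n).
$$

**Example 1.** Let $y(\zeta)=\min\{\zeta,\pi-\zeta\}$. Then $y_k=2\sqrt{2/\pi}\,k^{-2}\sin(k\pi/2)$, so $0<\omega<+\infty$. The augmented Lagrangian is primally exact for all small $c$ and for no large $c$. Since $\sum k^4y_k^2=+\infty$, there is no Lagrange multiplier. Hence the penalty function $\frac12\|u\|^2+K\|x(T)-y\|$ of [11] is not exact for any $K$.

**Example 2.** Let $y\in C^4[0,\pi]$ and $y(0)=y(\pi)=0$. Integration by parts gives

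$$
y_k=-\sqrt{2/\pi}\,k^{-3}\big(y''(0)-(-1)^ky''(\pi)\big)+O(k^{-4}).
$$

With $b=y''(0)^2+y''(\pi)^2$ one obtains

$$
\nu((0,g_n])=\sum_{k\ge n}\frac{y_k^2}{g_k^2}=\frac{8b+o(1)}{\pi n}.
$$

Since $1/n\sim\sqrt{2g_n}$, it follows that $\kappa=8\sqrt2\,b/\pi$. All small $c$ belong to $\mathcal C$. By Theorem 4, all large $c$ belong to $\mathcal C$ if

$$
\frac{4\sqrt2}3\big(y''(0)^2+y''(\pi)^2\big)<1+\|G^{-1}y\|^2,
$$

and no large $c$ does if the opposite strict inequality holds. Both cases occur for polynomial targets. The first holds after multiplying $y$ by a small number. For the second, note that $\|G^{-1}y\|\le2(1-e^{-2T})^{-1}\|y''\|$, and take $y''=a(\zeta/\pi)^m$ with $m$ and $a$ large.

**Example 3.** Let $y=ae_1$. Then $\mathcal C$ contains all small and all large $c$. However, for $\tau=g_1^2$ one has $\Psi(\tau)=a^2g_1^2/d_\tau(g_1)$, which exceeds $1$ when $a$ is large. By Theorem 3 the set $\mathcal C$ is then disconnected.

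## Appendix. The proof of Theorem 1

The proof rests on two lemmas. The first constructs points at which $\Delta_c$ is small. The second shows that for small $c$ the term $\eta$ acts as a penalty whose weight blows up near $x_*$. Assumptions (A1)–(A4) are in force, and $C$ denotes constants that depend only on the problem.

**Lemma 1.** *There exists $C_0$ with the following property. For each $c>0$ there is $C_c$ such that, for every sufficiently small $s>0$ with $P_s\ne0$, one can find $(x,\lambda)$ satisfying*

$$
\|F(x)\|\le s\varepsilon,\qquad
f(x)-f_*\le\Delta_c(x,\lambda)\le-\varepsilon\|P_sp\|+C_0\varepsilon^2+C_cs^{3/2},
$$

*where $\varepsilon=\sqrt{s/c}$.*

*Proof.* Choose $h\in\operatorname{Im}P_s$ with $\|h\|=\varepsilon$ and $\langle p,h\rangle=-\varepsilon\|P_sp\|$. Put $r=Ah$, so that $s\varepsilon/2\le\|r\|\le s\varepsilon$.

Since $A\colon X\to Y$ is surjective, the Lyusternik–Graves theorem [10] gives

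$$
\operatorname{dist}\big(x',F^{-1}(\phi)\big)\le C\|F(x')-\phi\|_Y
$$

for all $(x',\phi)$ near $(x_*,0)$ in $X\times Y$. Apply it with $x'=x_*+h$ and $\phi=r$. For small $s$ we obtain $x\in S$ such that

$$
F(x)=r,\qquad\|x-x_*-h\|\le C\varepsilon^2,\qquad f(x)-f_*\le-\varepsilon\|P_sp\|+C\varepsilon^2. \tag{13}
$$

Let $\lambda_0=-r/(c\|r\|^2)$ and $z=A^*\lambda_0$. Then $z\in\operatorname{Im}P_s$ and

$$
\|z\|\le\frac s{c\|r\|}\le\frac2{c\varepsilon},\qquad\|Az\|\le s\|z\|\le2\varepsilon .
$$

Denote $B=DF(x)$, $K_1=A^+(B-A)$, and $K_2=B^+(B-A)$. Then $B-A=AK_1=BK_2$ and $\|K_i\|\le C\varepsilon$. Therefore $B^*\lambda_0=z+K_1^*z$ and $Bz=Az+BK_2z$. It follows that

$$
B\big[\nabla f(x)+B^*\lambda_0\big]=Az+Be,\qquad e=\nabla f(x)+K_1^*z+K_2z,
$$

where $\|e\|\le C(1+1/c)$.

We now correct $\lambda_0$ so as to nearly cancel $Be$. Put $\theta=s^{3/4}$, $\xi=-(BB^*+\theta^2I)^{-1}Be$, and $\lambda=\lambda_0+\xi$. Then $\|\xi\|\le\|e\|/(2\theta)$ and $B(e+B^*\xi)=-\theta^2\xi$. Hence

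$$
\eta(x,\lambda)=\frac12\|Az-\theta^2\xi\|^2\le4\varepsilon^2+\frac14s^{3/2}\|e\|^2 .
$$

Completing the square gives $R_c(x,\lambda)=\frac c2\|r\|^2\|\xi\|^2$. Since $c\|r\|^2\le s^3$,

$$
\frac c2\|r\|^2+R_c(x,\lambda)\le\frac12s^3+\frac18s^{3/2}\|e\|^2 .
$$

Substituting these estimates and (13) into (2) proves the lemma. ∎

**Lemma 2.** *There exist $c_1,\beta_0>0$ such that if $c\le c_1$ and $\Delta_c(x,\lambda)\le\delta$, then $x\in S\setminus\{x_*\}$ and*

$$
\eta(x,\lambda)\ge\frac{\beta_0\|F(x)\|^2}{c^2\|x-x_*\|^4}.
$$

*Proof.* By (2) and (3), $x\in S$ and $R_c(x,\lambda)\le\delta+f_*-\inf_Sf\le C$. Denote $r=F(x)$, $B=DF(x)$, and $h=B^+r$. Then

$$
\|h\|\le C\|F(x)\|_Y\le C\|x-x_*\| . \tag{14}
$$

The set $S$ is bounded and $\nabla f$ is bounded on it. So one can choose $c_1$, independently of $(x,\lambda)$, such that for $c\le c_1$

$$
2cR_c(x,\lambda)\le\frac1{16},\qquad\|\nabla f(x)\|\,\|h\|\le\frac1{4c}.
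$$

Now (3) implies

$$
\|B^*\lambda\|\,\|h\|\ge-\langle\lambda,r\rangle\ge\frac3{4c},\qquad\|\lambda\|\,\|r\|\le\frac5{4c}.
$$

In particular, $r\ne0$, so $x\ne x_*$. Furthermore,

$$
\|\lambda\|\sqrt{2\eta}\ge\big\langle B^*\lambda,\nabla f(x)+B^*\lambda\big\rangle
\ge\|B^*\lambda\|\big(\|B^*\lambda\|-\|\nabla f(x)\|\big)\ge\frac3{8c^2\|h\|^2}.
$$

Thus $\sqrt{2\eta}\ge3\|r\|/(10c\|h\|^2)$, and the claim follows from (14). ∎

*Proof of Theorem 1.* The image of $A$ is $Y$, which is not closed in $H$. Hence $P_s\ne0$ for arbitrarily small $s$. Letting $s\to+0$ in Lemma 1 gives $\inf\Delta_c\le0$ for every $c>0$. This is the first assertion.

**(i) ⇒ (v), and statements (a) and (b).** Let $c\in\mathcal C$ and let $\{(x_n,\lambda_n)\}$ be a minimizing sequence. Then $f(x_n)\to f_*$ and $F(x_n)\to0$. By (2), $\inf\Delta_c=0$ and $R_c(x_n,\lambda_n)\to0$. By (3), $c\|\lambda_n\|\,\|F(x_n)\|\to1$, so $\|\lambda_n\|\to\infty$. In particular, no minimizing sequence is constant. This proves (a).

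Since $\Delta_c\ge0$, Lemma 1 gives

$$
\|P_sp\|\le C_0\sqrt{s/c}+C_c\sqrt c\,s
$$

for all small $s$; when $P_s=0$ this is trivial. The identity $\|E_sp\|^2=\sum_{j\ge0}\|P_{2^{-j}s}\,p\|^2$ now yields $\omega\le2C_0^2/c$. This proves (v) and (b).

**(iv) ⇒ (v).** Apply (iv) at the point $x$ from Lemma 1 with $c=1$. This gives

$$
0\le-\sqrt s\,\|P_sp\|+(C_0+K)s+O(s^{3/2}).
$$

Hence $\|P_sp\|^2=O(s)$, and the same summation proves (v).

**(v) ⇒ (iii).** There is $m$ such that $\|E_sp\|^2\le m^2s$ for all $s>0$. By Fubini's theorem,

$$
\int_{(s,\infty)}t^{-2}\,d\|E_tp\|^2\le\int_s^\infty2t^{-3}\|E_tp\|^2\,dt\le\frac{2m^2}s .
$$

By (4), $p\perp\ker A$. Splitting $p$ into $E_sp$ and $p-E_sp$, we get

$$
|\langle p,h\rangle|\le m\sqrt s\,\|h\|+m\sqrt{2/s}\,\|Ah\|\qquad\forall h\in X,\ s>0 .
$$

For nonzero $\phi\in Y$ take $h=A^+\phi$ and $s=\|\phi\|/\|h\|$. Then $\ell(\phi)^2\le9m^2\|\phi\|\,\|h\|\le C\|\phi\|\,\|\phi\|_Y$.

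**(iii) ⇒ (iv), (ii), and statement (c).** For $x\in S$, condition (iii) and Young's inequality give

$$
|\ell(F(x))|\le C\|x-x_*\|^{1/2}\|F(x)\|^{1/2}\le\frac\alpha2\|x-x_*\|^2+C\|F(x)\|^{2/3}.
$$

Together with (A4), this shows that for some $K,\alpha_0>0$ the inequality

$$
f(x)+K\|F(x)\|^{2/3}\ge f_*+3\alpha_0\|x-x_*\|^2 \tag{15}
$$

holds in a neighbourhood of $x_*$. By (A3) there is $\gamma>0$ such that every point outside this neighbourhood satisfies $f(x)\ge f_*+\gamma$ or $\|F(x)\|\ge\gamma$. The set $S$ is bounded and $f$ is bounded on it. So, after increasing $K$ and decreasing $\alpha_0$, inequality (15) holds on all of $S$. Outside $S$ one has $f>f_*$, and (iv) follows.

Let now $c\le c_1$ and $\Delta_c(x,\lambda)\le\delta$. Using (2), (15), Lemma 2, and the inequality between the arithmetic and geometric means of three numbers, we obtain

$$
\begin{aligned}
\Delta_c(x,\lambda)&\ge3\alpha_0\|x-x_*\|^2+\frac{\beta_0\|F(x)\|^2}{c^2\|x-x_*\|^4}-K\|F(x)\|^{2/3}\\
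&\ge\alpha_0\|x-x_*\|^2+\Big(3\big(\alpha_0^2\beta_0\big)^{1/3}c^{-2/3}-K\Big)\|F(x)\|^{2/3}.
\end{aligned}
$$

For all sufficiently small $c$ the last coefficient is at least $1$, which proves (5). Since $\inf\Delta_c\le0$, inequality (5) implies (ii). Finally, (ii) obviously implies (i). ∎
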